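# A Direct Proof of a Corrected Solvability Theorem for inf-H-convex Inequality Systems

Claude

*Autonomous unpublished manuscript*

We give a short proof, by pointwise evaluation of suprema, of a corrected form of the solvability theorem of Rubinov, Glover and Jeyakumar for infinite systems of inf-H-convex inequalities. Here H is a semilinear space of functions containing zero. The dual condition of that theorem depends on the families of H-convex functions chosen to represent the constraints, and we show that the theorem is false for arbitrary families. We prove it, with the dual condition unchanged, when each constraint is represented either by all its H-convex majorants, which is always possible, or by a family whose infimum is attained at the zeros of the constraint. For arbitrary families we prove the equivalence with selections that may depend on the multiplier.

*Keywords:* Abstract convexity, Farkas' lemma, solvability theorems, support sets, inf-convex functions.

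*Mathematics Subject Classification:* 52A01, 90C30

## 1. Introduction

A solvability theorem expresses in dual terms that one inequality is a consequence of a system of others. Such theorems are known for pointwise minima of sublinear functions [3] and for infima of convex functions [4]. Rubinov, Glover and Jeyakumar [8] placed them in the setting of H-convexity [6], where the affine functions are replaced by a general class $H$. Their main result, [8, Theorem 4.3], characterizes the implication

$$(\forall i\in I)\ g_i(z)\le 0\ \Longrightarrow\ f(z)\ge 0$$

when $f$ and the $g_i$ are infima of families of H-convex functions and $H$ is a semilinear space. Their proof uses Minkowski duality as an isomorphism of semilinear lattices, a minimax lemma for selections, a dual characterization of the inequality $f+\sup_i g_i\ge0$, and a passage to an enlarged system.

Our purpose is to replace this argument by a direct one. A correction is needed first. **If the representing families may be prescribed arbitrarily, [8, Theorem 4.3] is false**, even for one constraint on the real line, so we do not prove it under that reading. With the conventions $0\in H$ and $I\neq\emptyset$, which are tacit in [8], we prove the following.

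1. The equivalence holds exactly as printed, for all inf-H-convex $f$ and $g_i$, if each $g_i$ is represented by all its H-convex majorants. It also holds for prescribed families whose infima are attained (Theorem 3.2).
2. For arbitrary families, the primal statement implies the printed dual condition. It is equivalent to the variant in which the selection may depend on the multiplier (Theorem 3.4). This variant is what the argument of [8] actually yields.

Neither result imposes any further condition on the underlying set, the index set or the functions. The proofs use only the definitions.

Several ingredients are old. The identities (2.2) below are the elementary part of Minkowski duality [6]. Formula (2.3) appears in the proof of [8, Theorem 4.1] and is standard for convex systems (see [2, Lemma 4.1]). The choice of nearly minimizing indices in Theorem 3.4 is the idea behind [8, Lemma 4.4], which is attributed there to [4]. Representations by sublinear or convex majorants are studied in [1, 5]. What we add is the direct reading of the dual condition, the counterexample, and the construction of a single H-convex majorant which serves for all the constraints at once. Our comparison is with [8], which contains the only proof known to us. We have not been able to consult the text of [4] or of the later monograph [7].

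Section 2 contains the definitions. The solvability theorems are proved in section 3. In section 4 we give the counterexample and locate the gap in [8].

## 2. H-convex Functions and Upper Envelopes

Throughout, $Z$ is a nonempty subset of a set $X$, $H$ is a set of real valued functions on $X$, and $I$ is a nonempty index set. We write $\mathbb R_{+\infty}=\mathbb R\cup\{+\infty\}$. Inequalities between functions are understood pointwise on $Z$. The *upper envelope* of a nonempty set $U\subseteq H$ is the function

$$\sigma_U:Z\to\mathbb R_{+\infty},\qquad \sigma_U(z)=\sup_{h\in U}h(z).$$

The following notions are those of [8].

**Definition 2.1.** A function $p:Z\to\mathbb R_{+\infty}$ is *H-convex* if $p=\sigma_U$ for some nonempty $U\subseteq H$. Its *support set* is $\mathrm s(p)=\{h\in H:h\le p\}$. The *H-convex hull* of a nonempty set $U\subseteq H$ is

$$\mathrm{co}_H^Z\,U=\{h\in H:h\le\sigma_U\}.\tag{2.1}$$

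A function $g:Z\to\mathbb R_{+\infty}$ is *inf-H-convex* if it is the pointwise infimum of a nonempty family of H-convex functions. We say that such a family *represents* $g$.

Every member of a representing family majorizes $g$. Hence an inf-H-convex function is always represented by the family of all its H-convex majorants.

**Definition 2.2.** The set $H$ is *conic* if it is closed under multiplication by positive scalars. It is a *semilinear space* if it is also closed under addition. For $U\subseteq H$ we put $\operatorname{cone}U=\bigcup_{\mu>0}\mu U$.

If $p$ is H-convex and $U,V\subseteq H$ are nonempty, then

$$\sigma_{\mathrm s(p)}=p,\qquad \sigma_{\mathrm{co}_H^Z U}=\sigma_U,\qquad \sigma_{U+V}=\sigma_U+\sigma_V,\tag{2.2}$$

where $H$ is taken to be semilinear in the last identity. The first two hold because adjoining minorants of $\sigma_U$ to $U$ does not change the envelope. The third holds because the two summands vary independently.

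Let $\delta_T$ be equal to $0$ on $T$ and to $+\infty$ on $Z\setminus T$. For any functions $q_i:Z\to\mathbb R_{+\infty}$ we have

$$\sup_{i\in I,\ \mu>0}\mu q_i=\delta_T,\qquad\text{where }T=\{z\in Z:(\forall i\in I)\ q_i(z)\le0\}.\tag{2.3}$$

To see this, let $\mu\downarrow0$ at points of $T$ and $\mu\to+\infty$ elsewhere. In particular, if $H$ is conic and the $q_i$ are H-convex, then the envelope of $\operatorname{cone}\bigcup_i\mathrm s(q_i)$ is $\delta_T$.

## 3. General Solvability Theorems

Given constraint functions $g_i$, we write

$$S=\{z\in Z:(\forall i\in I)\ g_i(z)\le0\}.$$

We start with H-convex systems. The following is [8, Theorem 4.1].

**Theorem 3.1.** *Suppose that $H$ is conic and that $f$ and $g_i$ $(i\in I)$ are H-convex. Then $f\le0$ on $S$ if and only if*

$$\mathrm s(f)\subseteq\mathrm{co}_H^Z\operatorname{cone}\bigcup_{i\in I}\mathrm s(g_i).$$

**Proof.** By (2.1) and (2.3), the inclusion says that $h\le\delta_S$ for every $h\in\mathrm s(f)$. Since $f=\sigma_{\mathrm s(f)}$, this means $f\le\delta_S$. □

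Now let $f$ and $g_i$ $(i\in I)$ be inf-H-convex, with representations

$$f=\inf_{\alpha\in\Delta}p_\alpha,\qquad g_i=\inf_{\alpha_i\in\Delta_i}p_{\alpha_i}\tag{3.1}$$

by H-convex functions.

**Theorem 3.2.** *Suppose that $H$ is a semilinear space containing $0$. Consider the statements:*

(i) $z\in Z,\ (\forall i\in I)\ g_i(z)\le0\ \Longrightarrow\ f(z)\ge0$.

(ii) *For every $\alpha\in\Delta$ and every selection $(\alpha_i)\in\prod_{i\in I}\Delta_i$,*

$$0\in\mathrm{co}_H^Z\Big(\mathrm s(p_\alpha)+\mathrm{co}_H^Z\operatorname{cone}\bigcup_{i\in I}\mathrm s(p_{\alpha_i})\Big).$$

*Then* (i) *implies* (ii). *The two are equivalent if, for each $i\in I$, one of the following holds:*

(a) *the infimum defining $g_i(z)$ is attained whenever $g_i(z)=0$;*

(b) *the family $(p_{\alpha_i})_{\alpha_i\in\Delta_i}$ consists of all H-convex majorants of $g_i$.*

Statements (i) and (ii) are those of [8, Theorem 4.3]. Condition (b) can be arranged for every inf-H-convex function, condition (a) holds for every finite family, and the representation of $f$ is arbitrary. The assumptions $0\in H$ and $I\ne\emptyset$ lose nothing, since (ii) can never hold without them.

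The proof rests on one observation.

**Lemma 3.3.** *Let $H$ be a semilinear space containing $0$, let $p$ be H-convex and let $V\subseteq H$ be nonempty. Then*

$$0\in\mathrm{co}_H^Z\big(\mathrm s(p)+\mathrm{co}_H^Z V\big)\iff p+\sigma_V\ge0 .$$

**Proof.** By (2.2), the envelope of $\mathrm s(p)+\mathrm{co}_H^ZV$ is $p+\sigma_V$. Now apply (2.1). □

**Proof of Theorem 3.2.** By Lemma 3.3 and (2.3), the inclusion in (ii) says precisely that

$$z\in Z,\ (\forall i\in I)\ p_{\alpha_i}(z)\le0\ \Longrightarrow\ p_\alpha(z)\ge0.\tag{3.2}$$

Since $g_i\le p_{\alpha_i}$ and $f\le p_\alpha$, statement (i) implies (3.2).

Conversely, suppose that $z_0\in S$ and $f(z_0)<0$. Choose $\alpha$ with $p_\alpha(z_0)<0$. To violate (3.2) it suffices to find, for each $i$, an index $\alpha_i$ with $p_{\alpha_i}(z_0)\le0$.

Under (a) such an index exists, by attainment if $g_i(z_0)=0$ and by the definition of the infimum if $g_i(z_0)<0$.

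Under (b), put $W=\{k\in H:k(z_0)\le0\}$. The function $\sigma_W$ is H-convex and vanishes at $z_0$, so we need only show that it majorizes $g_i$. Fix $h\in\mathrm s(p_\alpha)$, so that $h(z_0)<0$, and let $t>0$. Since $g_i(z_0)+th(z_0)<0$, some H-convex majorant $q$ of $g_i$ satisfies $q(z_0)+th(z_0)<0$. As $H$ is semilinear, $\mathrm s(q)+th\subseteq W$. Taking envelopes gives

$$g_i+th\le q+th\le\sigma_W .$$

Since $h$ is real valued, letting $t\downarrow0$ gives $g_i\le\sigma_W$. □

The same lemma deals with arbitrary families, provided that an index is selected for each multiplier.

**Theorem 3.4.** *Suppose that $H$ is a semilinear space containing $0$, and let the representations* (3.1) *be arbitrary. Then statement* (i) *of Theorem 3.2 is equivalent to:*

(iii) *For every $\alpha\in\Delta$ and every choice of indices $\alpha_{i,\mu}\in\Delta_i$ $(i\in I,\ \mu>0)$,*

$$0\in\mathrm{co}_H^Z\Big(\mathrm s(p_\alpha)+\mathrm{co}_H^Z\bigcup_{i\in I,\ \mu>0}\mu\,\mathrm s(p_{\alpha_{i,\mu}})\Big).$$

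**Proof.** By Lemma 3.3, the inclusion in (iii) says that

$$p_\alpha+\sup_{i\in I,\ \mu>0}\mu\,p_{\alpha_{i,\mu}}\ge0.\tag{3.3}$$

By (2.3) the left side is at least $f+\delta_S$, so (i) implies (3.3).

Conversely, suppose that $z_0\in S$ and $f(z_0)<0$. Choose $\alpha$ and $\epsilon>0$ with $p_\alpha(z_0)<-\epsilon$. Since $g_i(z_0)\le0$, we can choose each $\alpha_{i,\mu}$ so that $p_{\alpha_{i,\mu}}(z_0)\le\epsilon/\mu$. Then (3.3) fails at $z_0$. □

## 4. Systems with Unattained Infima

We now show that the restriction on the families in Theorem 3.2 cannot be dropped.

**Example 4.1.** Let $X=Z=\mathbb R$ and let $H$ be the space of affine functions. Take $f(z)=-z$, represented by itself, and the single constraint

$$g(z)=\inf_{n\ge1}p_n(z)=\min(z,0),\qquad p_n(z)=z/n\quad(n=1,2,\dots).$$

For every $n$,

$$0=f+np_n\in\mathrm s(f)+\operatorname{cone}\mathrm s(p_n).$$

Thus (ii) holds, even before any hull is taken. But $g(1)=0$ and $f(1)=-1$, so (i) fails.

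Both theorems of section 3 on inf-H-convex systems detect this failure. For $z_0=1$, the majorant $\sigma_W$ in the proof of Theorem 3.2 is $\delta_{\{1\}}$, which is missing from the family $(p_n)$. In Theorem 3.4, selecting an index $n(\mu)\ge2\mu$ makes the left side of (3.3) at most $-1/2$ at $z=1$.

Each inequality $p_n(z)\le0$ is consistent, so the example satisfies [8, Assumption 6.7]. In terms of Fenchel conjugates,

$$(0,0)=(-1,0)+n(1/n,0)\in\operatorname{epi}f^*+\operatorname{cone}\operatorname{epi}p_n^*.$$

Hence the inf-convex specialization [8, Theorem 6.8] also fails for arbitrary families.

**Remark 4.2.** The proof in [8] applies its Lemma 4.5 to the system $\mu g_i\le0$, indexed by the pairs $(i,\mu)$. A selection for this system chooses an element of $\Delta_i$ for each pair, which leads to (iii). The union over $(i,\mu)$ is then rewritten as $\operatorname{cone}\bigcup_i\mathrm s(p_{\alpha_i})$. That step accounts only for the selections which do not depend on $\mu$.

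**Remark 4.3.** The equivalence of the inclusion in (ii) with (3.2) shows exactly what (ii) means for arbitrary families. It says that $f\ge0$ on the set

$$S_0=\{z\in Z:(\forall i\in I)(\exists\alpha_i\in\Delta_i)\ p_{\alpha_i}(z)\le0\}\subseteq S.$$

Suppose that $H$ is the space of continuous affine functions on a locally convex Hausdorff space, and fix the families representing the $g_i$. Then (i) and (ii) are equivalent for every inf-H-convex $f$ if and only if $S_0=S$. Sufficiency is clear. If $z_0\in S\setminus S_0$, then $f=\delta_{\{z_0\}}-1$ satisfies (ii) but not (i). This $f$ is H-convex because the continuous linear functionals separate points.

## 5. Conclusion

The dual condition of [8, Theorem 4.3] is the pointwise implication (3.2) written in terms of support sets. Once this is seen, neither the lattice structure nor a minimax lemma is needed. What remains is to decide whether a feasible point is also feasible for some selected system. At a point where $f<0$ this is so for attained infima and for the families of all H-convex majorants. For other families it can fail, and Theorem 3.4 gives a valid dual condition.

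## References

[1] M. Castellani: A dual representation for proper positively homogeneous functions, Journal of Global Optimization, 16, 393–400, 2000.

[2] N. Dinh, M. A. Goberna and M. Volle: Around a Farkas type lemma, arXiv:2305.18749, 2023.

[3] B. M. Glover, Y. Ishizuka, V. Jeyakumar and H. D. Tuan: Complete characterizations of global optimality for problems involving the pointwise minimum of sublinear functions, SIAM Journal on Optimization, 6(2), 362–372, 1996.

[4] B. M. Glover, A. M. Rubinov and B. D. Craven: Solvability theorems involving inf-convex functions, Journal of Mathematical Analysis and Applications, 191, 305–330, 1995.

[5] V. V. Gorokhovik: Minimal convex majorants of functions and Demyanov–Rubinov super(sub)differentials, arXiv:1801.01282, 2018.

[6] S. S. Kutateladze and A. M. Rubinov: Minkowski duality and its applications, Russian Mathematical Surveys, 27(3), 137–192, 1972.

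[7] A. M. Rubinov: Abstract Convexity and Global Optimization, Kluwer Academic Publishers, Dordrecht, 2000.

[8] A. M. Rubinov, B. M. Glover and V. Jeyakumar: A general approach to dual characterizations of solvability of inequality systems with applications, Journal of Convex Analysis, 2(1/2), 309–344, 1995.
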